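\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Throughput--Delay--Buffer Tradeoff of Randomly Scheduled MANETs with Short Packets and Arbitrary Coding, up to Polylogarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a mobile ad hoc network (MANET) of $n$ nodes with relay buffers of $B$ packets, $2\le B\le n$, two-hop relaying has per-flow throughput of order $B/n$. We determine, up to polylogarithmic factors, what is possible when nodes may code arbitrarily, across flows and over any number of hops. We assume i.i.d.\ mobility, constant density and range, random scheduling that ignores buffer contents, and packets whose length is at least $4\log_2 n$ bits and polylogarithmic in $n$. Control information is charged to the links and relay buffers, and throughput counts the packets decoded within a deadline of $D\ge2$ slots. Let $\tau=\Theta(n)$ be the mean time between contacts of two given nodes. With unlimited decoder memory, the optimal throughput is $\tilde\Theta\big(\min\{\min(B,D)\,e^{D/\tau}/n,\ \sqrt{B/n}\}\big)$. Thus, beyond the delay scale of two-hop relaying, throughput grows exponentially with the deadline until it reaches the capacity $\tilde\Theta(\sqrt{B/n})$. If a decoder can keep only $M$ packets besides its log of contacts, the minimum gains a third term, $(B+M)/n$. The gain over two-hop relaying is achieved by an explicit XOR algorithm that needs no headers, handshakes or packet splitting. The upper bounds cover nonlinear and adaptive codes.
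\end{abstract}

\section{Introduction}
In a mobile ad hoc network (MANET), nodes deliver one another's data by carrying it as they move. Grossglauser and Tse \cite{GT} showed that two-hop relaying gives each of $n$ flows a constant throughput, at the price of long delays and large relay buffers. How much of this price is unavoidable? Andrews \emph{et al.} \cite{Andrews} called for an information theory of MANETs that answers such questions with delay and control overhead taken into account.

Much is known when relays only store, copy and forward packets. Neely and Modiano \cite{NM} proved that delay divided by throughput is $\Omega(n)$ in cell-partitioned networks. Herdtner and Chong \cite{HC} bounded the per-flow throughput by $O(\sqrt{B/n})$ when a relay holds $B$ packets. Liu, Xu and Jiang \cite{LXJ} studied the end-to-end delay of handshake-based two-hop relaying when each node has an unlimited local queue and a shared relay buffer of size $B$. The throughput of that algorithm is $\Theta(B/n)$ for $B\le n$ \cite{LSX}, and limited source buffers are treated in \cite{LXS}. Coding has also been considered. Ying \emph{et al.} \cite{YYS} and Kong \emph{et al.} \cite{KYS} improved delay--throughput tradeoffs by coding within each flow, and Zhang \emph{et al.} \cite{ZZF} analyzed the throughput, delay and storage of random linear coding.

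These results do not determine the capacity of a buffer-limited MANET. A stored word can be a function of the packets of many flows and can be useful to all of their destinations. The network can also adapt what it stores to what each destination has already received. Arguments that count packets or copies then no longer apply.

This paper considers all such protocols under the node architecture of \cite{LXJ}. We assume i.i.d.\ mobility, constant density and range, and random scheduling that ignores buffer contents. Packets have $L\ge4\log_2n$ bits, and control information is charged to links and relay buffers. Let $\tau=\Theta(n)$ be the mean time between contacts of two given nodes. Let $D$ be the deadline, and let $M\le\infty$ be the number of packets that a decoder can keep besides its log of contacts. Our contributions are the following.

\begin{itemize}
\item For $2\le B\le n$, $D\ge2$ and $L$ polylogarithmic in $n$, the largest rate at which every flow can have packets decoded on time is, up to polylogarithmic factors,
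\begin{equation}\label{eq:Phi}
\Phi=\min\left\{\frac{\min(B,D)}{n}\,e^{D/\tau},\ \ \sqrt{\frac Bn},\ \ \frac{B+M}{n}\right\}
\end{equation}
(Theorem~\ref{thm:main}). The coefficient $1/\tau$ in the exponent is exact.

\item We give an XOR algorithm that attains the exponential and square-root terms (Theorem~\ref{thm:xor}). With relay buffers of two packets and decoder memory of $O(\sqrt n)$ packets, it has throughput $\Omega(n^{-1/2}/\log^2n)$, delay $O(n\log n)$ and polynomially small loss probability. Two-hop relaying with the same relay buffers has throughput $\Theta(1/n)$.

\item We prove the matching upper bounds for arbitrary codes (Theorem~\ref{thm:upper}). The main step shows that, for short packets, an average destination learns little more than a passive observer who inspects random buffers.
\end{itemize}

Several ingredients come from elsewhere. Serving many receivers with one XOR is the principle of index coding \cite{BK}, COPE \cite{COPE} and coded caching \cite{MN}, and Lemma~\ref{lem:observer}(b) is modeled on the cut-set bound of \cite{MN}. Lemma~\ref{lem:matching} is an instance of the semigroup method of Carlen, Lieb and Loss, in the form given by Barthe \emph{et al.} \cite{BCLM}. Bounding the effect of adaptivity by a mutual information follows Russo and Zou \cite{RZ}. Lemma~\ref{lem:two} is in the spirit of Talagrand's control by several points \cite{Tal,Dembo}. To our knowledge, the algorithm, the comparison in Lemma~\ref{lem:compare} and the tradeoff \eqref{eq:Phi} are new.

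Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:analysis} bounds the information that destinations can collect. Section~\ref{sec:perf} derives the upper bounds, the algorithms and the tradeoff. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
This section specifies the network, the class of protocols and the performance measure.

\subsection{System Models}
\emph{Network model}: Time is slotted, and there is an even number $n\ge4$ of nodes. The pairs of nodes that communicate in slot $t$ are called \emph{contacts}, and they form a matching $\Gamma_t$. We use only the following assumption.
\begin{quote}
(A) The matchings $\Gamma_t$ are i.i.d., have fewer than $n/2$ edges, and have a law that is invariant under relabeling of the nodes. A given pair belongs to $\Gamma_t$ with probability $1/\tau$, where $\tau\le\kappa n$ for a constant $\kappa$.
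\end{quote}
Counting edges shows that $\tau>n$. Implied constants below depend only on $\kappa$.

\emph{Traffic model}: As in \cite{LXJ}, the flows are $1\leftrightarrow2,\dots,(n-1)\leftrightarrow n$. We write $i'$ for the destination of source $i$. At the start of each slot, every source obtains a fresh packet of $L\ge4\log_2n$ uniform bits. Packets are independent of each other and of the contacts. A protocol may choose which packets to serve.

\emph{Buffer constraint}: Each node has an unlimited, read-only local queue that holds the packets it has generated. It also has a relay buffer of $2BL$ bits, which is room for $B$ packets with headers. Everything else that the node remembers for use in later transmissions must be kept in this buffer.

\subsection{Transmission Scheduling}
Assumption (A) describes the cell-partitioned network of \cite{LXJ} on a torus, with i.i.d.\ mobility and with fixed density, range and guard factor. Under group-based scheduling, congruent groups of fewer than $n/2$ cells are activated in turn, and the ranges of simultaneously active cells are disjoint. Each active cell selects, when possible, a uniformly random node in the cell and a uniformly random other node in its range. The resulting matchings are i.i.d., symmetric in the nodes, and have $\Theta(n)$ edges on average. We omit the priority that \cite{LXJ} gives to source--destination pairs, which concerns $O(1)$ cells per slot on average.

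\subsection{Coded Relay Protocols}
All nodes know the slot number and share public randomness, independent of packets and contacts. Two nodes in contact learn each other's identities and exchange up to $2L$ bits, headers and handshakes included. The \emph{transcript} of the contact is an element of $\{0,1\}^{2L}$. It may be any function of their identities, relay buffers and local queues. The \emph{observation} of a node is the identity of the node it meets together with the transcript, or the symbol $0$ if it is idle. Its new buffer content is any function of its old buffer content, its local queue and its observation.

Each node also runs a \emph{decoder} for its incoming flow, with a separate memory of $2ML$ bits, $0\le M\le\infty$. The decoder can read the node's current observation, relay buffer and local queue. It can also read the \emph{contact log}, which lists whom the node has met and when, and contains no packet data. It may output an estimate of any packet already generated, at most once per packet. It has no influence on transmissions. The case $M=\infty$ is the usual information-theoretic decoder, which remembers all of its observations.

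\subsection{Basic Definitions}
\textbf{Throughput with Deadline $D$}: Let $p_{i,t}$ be the probability that the packet generated by $i$ in slot $t$ is output correctly in one of the slots $t,\dots,t+D-1$. The throughput of a protocol is
\[
\lambda=\min_i\ \liminf_{u\to\infty}\frac1u\sum_{t\le u}p_{i,t}.
\]

\textbf{Optimal Throughput}: $\lambda^*(B,D,M)$ is the supremum of $\lambda$ over all protocols.

\textbf{Capacity}: The capacity is $\sup_D\lambda^*(B,D,\infty)$.

Upper bounds on $\lambda^*$ hold at every loss rate. They also cover Bernoulli arrivals, which can be obtained by thinning the packets with the public randomness.

\section{Analysis of Information Delivery Processes}\label{sec:analysis}
In this section we compare the destinations with a passive observer. One observer serves for all flows, so it can learn little about an average flow. A real destination has the advantage that the network reacts to its contacts. However, this reaction must pass through relay buffers, and one buffer cannot say much about the contacts of all $n$ nodes.

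\subsection{Some Basic Inequalities}
Entropies are in nats, so a $k$-bit string has entropy at most $k$. We use the Donsker--Varadhan inequality
\begin{equation}\label{eq:DV}
\E_Pf\le \KL(P\|Q)+\ln\E_Qe^{f},
\end{equation}
and the fact that $\sum_iI(U_i;Y)\le I((U_i)_i;Y)$ when the $U_i$ are independent.

\begin{lemma}\label{lem:matching}
Let $\Gamma$ be a uniformly random matching with $N$ edges on the $n$ nodes. Let $J_d$ be the node matched to $d$, or $0$ if there is none. For every random variable $\Theta$,
\[
\sum_dI(J_d;\Theta)\le4I(\Gamma;\Theta).
\]
\end{lemma}
\begin{proof}
We first recall the argument of \cite{BCLM}. Let $U$ be uniform on a finite set. Let a family of involutions $\sigma$ generate a transitive action on this set, and put $\mathcal Lf=\sum_\sigma(f\circ\sigma-f)$. Let $\xi_i$ be functions on the set with two properties: $\mathcal L$ maps functions of $\xi_i$ to functions of $\xi_i$, and at each point each $\sigma$ changes at most $k$ of the $\xi_i$. We claim that
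\begin{equation}\label{eq:BL}
\sum_iI(\xi_i(U);\Theta)\le kI(U;\Theta).
\end{equation}

Take positive functions $f_i$ of $\xi_i$, and for $z\ge0$ put $u_i=e^{z\mathcal L}f_i$ and $F=\prod_iu_i^{1/k}$. Each $u_i$ is a function of $\xi_i$, so at most $k$ of the ratios $(u_i\circ\sigma)/u_i$ differ from $1$. The AM--GM inequality gives
\[
\frac{F\circ\sigma}F-1\le\frac1k\sum_i\Big(\frac{u_i\circ\sigma}{u_i}-1\Big).
\]
Summing over $\sigma$ gives $\mathcal LF\le\partial_zF$. Since $\E\mathcal LF=0$, the mean of $F$ is nondecreasing in $z$. Letting $z\to\infty$ yields $\E\prod_if_i^{1/k}\le\prod_i(\E f_i)^{1/k}$, which extends to nonnegative $f_i$ by continuity. Now fix a value of $\Theta$, and let $f_i$ be the density of the conditional law of $\xi_i(U)$ relative to its unconditional law. Apply \eqref{eq:DV} to the conditional and unconditional laws of $U$, with $f=\frac1k\sum_i\ln f_i$. Averaging over $\Theta$ proves \eqref{eq:BL}.

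Complete $\Gamma$ to a perfect matching $\pi$ uniformly at random, using fresh randomness. Let $\chi_d$ indicate that $d$ is matched in $\Gamma$. Then $\pi$ is uniform, and given $\pi$, the matching $\Gamma$ is a uniform $N$-subset of its edges. In particular $\chi_d$ is independent of $\pi$, so
\[
I(J_d;\Theta)\le I(\pi(d),\chi_d;\Theta)\le I(\pi(d);\Theta)+I(\chi_d;\Theta\mid\pi).
\]
A transposition of two nodes changes at most four of the values $\pi(d)$. Each new value of $\pi(d)$ is produced by exactly two transpositions. Hence \eqref{eq:BL} applies with $k=4$, and the first terms sum to at most $4I(\pi;\Theta)$.

Given $\pi$, apply \eqref{eq:BL} with $k=2$ to the membership indicators of its edges, using transpositions of edges. Each edge has two endpoints, so the second terms sum to at most $4I(\Gamma;\Theta\mid\pi)$. The total is $4I(\pi,\Gamma;\Theta)=4I(\Gamma;\Theta)$.
\end{proof}

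The next lemma shows that an occasional second sample compensates for a change of measure. The cost is linear in the divergence, whereas Pinsker's inequality would give a square root.

\begin{lemma}\label{lem:two}
Let $P,Q$ be laws on a finite set, let $0<\eps\le1$, and let $f$ satisfy $\max f-\min f\le\Lambda$, where $\Lambda\ge2$. Draw $y_1$ from $Q$. With probability $\eps$ draw $y_2$ independently from $Q$, and otherwise put $y_2=y_1$. Then
\[
\E_Pf\le\E\ln\frac{e^{f(y_1)}+e^{f(y_2)}}2+\frac{4\Lambda}{\eps}\KL(P\|Q).
\]
\end{lemma}
\begin{proof}
Put $v=\mathrm{Var}_Qf$, $\theta=\eps/(4\Lambda)$ and $u=|f(y_1)-f(y_2)|/2$. Then $\E u^2=\eps v/2$. Since $\tanh z\ge z/(1+z)$ for $z\ge0$, we have $\ln\cosh u\ge u^2/(2+2u)\ge u^2/(2\Lambda)$. Therefore
\[
\E\ln\frac{e^{f(y_1)}+e^{f(y_2)}}2=\E_Qf+\E\ln\cosh u\ge\E_Qf+\theta v .
\]
Since $e^z\le1+z+z^2$ for $|z|\le1$, we also have $\ln\E_Qe^{\theta(f-\E_Qf)}\le\theta^2v$. By \eqref{eq:DV}, $\E_Pf\le\E_Qf+\theta v+\KL(P\|Q)/\theta$.
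\end{proof}

\begin{lemma}\label{lem:fano}
Let $U$ be a packet, and let $\hat U$ be an estimate of it or the symbol $\bot$ for no output. Then
\[
I(U;\hat U)\ge\tfrac L3\Pr[\hat U=U]-n^{-2}\Pr[\hat U\ne\bot].
\]
\end{lemma}
\begin{proof}
Apply \eqref{eq:DV} to the joint law and the product of its marginals, with $f=\frac{L\ln2}2\mathbf 1\{\hat U=U\}$. Under the product law, $\E e^f\le1+2^{-L/2}\Pr[\hat U\ne\bot]$, and $2^{-L/2}\le n^{-2}$.
\end{proof}

\subsection{Windows and the Observer}
Fix a protocol and a window of $T$ consecutive slots, renumbered $1,\dots,T$. The index $s$ always ranges over the odd nodes. For each $s$, declare a fixed finite set of its packets \emph{hidden}, and call them $W_s$. Let $W_k$ be empty for even $k$, and let $W=(W_s)_s$.

Let $G$ consist of the public randomness, all packets that are not hidden, all contacts before the window, and the sizes $N_t=|\Gamma_t|$ in the window. \emph{All entropies and mutual informations from now on are conditional on $G$.} Given $G$, the hidden packets and the $\Gamma_t$ are independent, and $\Gamma_t$ is uniform among the matchings of size $N_t$. A given pair is in contact in slot $t$ with conditional probability
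\[
\alpha_t=\frac{2N_t}{n(n-1)}<\frac1n,\qquad \E\alpha_t=\frac1\tau .
\]

Let $Z_{k,t}$ be the relay buffer of $k$ at the start of slot $t$. Let $Y_{s,0}$ be the relay buffer and decoder memory of $s'$ at the start of the window. Let $Y_{s,t}$ be the observation of $s'$ in slot $t$, and put $Y_s=(Y_{s,0},\dots,Y_{s,T})$. The observations of a node lie in an alphabet $\mathcal Y$ of size at most $n2^{2L}$. Let $b$ be a number such that $H(Z_{k,t}\mid W_k)\le b$ for all $k$, all $t$ and every value of $G$. We can always take $b=2BL$.

Let $K'$ be the expected number of hidden packets output during the window, and $K$ the expected number output correctly. The outputs of $s'$ are functions of $(G,Y_s)$, so Lemma~\ref{lem:fano} gives
\begin{equation}\label{eq:K}
\frac L3K\le\sum_sI(W_s;Y_s)+\frac{K'}{n^2}.
\end{equation}

We now define the observer, which has a parameter $\eps\in(0,1]$. In slot $t$ it draws $V_{t,1}$, equal to each node with probability $\alpha_t$ and to $0$ otherwise. It then tosses a coin with heads probability $\eps$. On heads it draws an independent copy $V_{t,2}$, and on tails it puts $V_{t,2}=V_{t,1}$. Given $G$, these choices are independent across slots and independent of the network. The list $V$ of all coins and draws is the \emph{itinerary}. The record $\Theta_t$ consists of the coin and draws of slot $t$ and the buffers $Z_{k,t}$ of the nodes drawn. Thus $\Theta=(\Theta_t)_t=(V,Z_V)$, where $Z_V$ is a list of at most $2T$ buffer contents.

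For each $s$, fix a set $A_s$ of odd nodes with $s\in A_s$ and $|A_s|\le a$. The \emph{censored record} $\Theta^s_t$ is obtained from $\Theta_t$ in two steps. First, each draw that lies in $A_s$ is replaced by $0$, and its buffer content is erased. Second, $W_k$ is appended for each drawn node $k$ that remains. Put $\Theta^s=(\Theta^s_t)_t$.

\subsection{Information Collected by the Destinations}
\begin{lemma}\label{lem:compare}
For every protocol,
\[
\sum_sI(W_s;Y_s)\le\sum_s\big[I(W_s;\Theta^s)+H(Y_{s,0})\big]+100\,TL\Big(a+\frac b\eps\Big).
\]
\end{lemma}
\begin{proof}
Fix a value of $G$. Put $X_t=(W,\Gamma_1,\dots,\Gamma_t)$, so that $X_{t-1}$ determines all buffers at the start of slot $t$. Fix $s$, write $Y_t$ for $Y_{s,t}$, and let $J_t$ be the node that $s'$ meets in slot $t$, or $0$. Define
\[
h_t=H(W_s\mid Y_0,\dots,Y_t,\Theta^s_{>t}),\qquad
\delta_{s,t}=I(J_t;\Theta_{>t}\mid X_{t-1}).
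\]
The first quantity uses real observations up to slot $t$ and the observer afterwards. The second measures how much later buffers reveal about the contact of $s'$ in slot $t$. We will show that
\begin{equation}\label{eq:step}
h_{t-1}\le h_t+\frac{3La+2}n+\frac{12L}\eps\,\delta_{s,t}.
\end{equation}
Put $S=(Y_0,\dots,Y_{t-1},\Theta^s_{>t})$. Then $h_t=H(W_s\mid S,Y_t)$ and $h_{t-1}=H(W_s\mid S,\Theta^s_t)$.

\emph{Step 1: removing contacts with $A_s$.}
For $k\notin A_s\cup\{0,s'\}$, let $\psi(k)$ be the observation that $s'$ would make if it met $k$ in slot $t$. Put $\psi(k)=0$ for the other values of $k$. The map $\psi$ is determined by $X_{t-1}$. Let $\bar Y=\psi(J_t)$.

The observation $Y_t$ is determined by $\bar Y$ together with the variable that equals $Y_t$ if $J_t\in A_s$ and $0$ otherwise. If $\alpha_t=0$, this variable is constant. Otherwise $2/n^2\le\alpha_t<1/n$, and its entropy is at most $a\alpha_t(\ln(e/\alpha_t)+2L)\le3La/n$. Hence
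\begin{equation}\label{eq:s1}
H(W_s\mid S,\bar Y)\le h_t+3La/n .
\end{equation}

\emph{Step 2: smoothing the posterior.}
Let $q(\cdot\mid S,y)$ be the law of $W_s$ given $S$ and $\bar Y=y$, chosen arbitrarily where it is undefined. Put
\[
\tilde q(w\mid S,y)=\Big(1-\frac1n\Big)q(w\mid S,y)+\frac1{n|\mathcal Y|}\sum_{z\in\mathcal Y}q(w\mid S,z),
\qquad f(y)=\ln\tilde q(W_s\mid S,y).
\]
Almost surely $q(W_s\mid S,\bar Y)>0$. Then $f$ is finite, and $\max f-\min f\le\ln(n|\mathcal Y|)\le3L$. Moreover,
\begin{equation}\label{eq:s2}
-\E f(\bar Y)\le H(W_s\mid S,\bar Y)+2/n .
\end{equation}

\emph{Step 3: predicting from the observer.}
Put $y_i=\psi(V_{t,i})$ for $i=1,2$. The buffer of $s'$ is determined by $Y_0,\dots,Y_{t-1}$. The buffer and hidden packets of each uncensored drawn node are contained in $\Theta^s_t$. So $y_1$ and $y_2$ are functions of $(S,\Theta^s_t)$, and so is the law $\frac12\tilde q(\cdot\mid S,y_1)+\frac12\tilde q(\cdot\mid S,y_2)$. Entropy is at most cross-entropy, which gives
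\begin{equation}\label{eq:s3}
h_{t-1}\le-\E\ln\frac{e^{f(y_1)}+e^{f(y_2)}}2 .
\end{equation}

\emph{Step 4: changing the measure.}
Let $Q$ be the law of $\bar Y$ given $X_{t-1}$. Both $J_t$ and $V_{t,1}$ equal each node other than $s'$ with probability $\alpha_t$, and $\psi(s')=\psi(0)$. Hence $Q$ is also the law of $y_1$ given $X_{t-1}$.

Now condition on $(X_{t-1},\Theta_{>t})$. This fixes $W_s$, $S$, $\psi$ and $f$. The observer does not affect the network, so its coin and draws in slot $t$ are independent of this conditioning. Thus $(y_1,y_2)$ is distributed as in Lemma~\ref{lem:two}. Let $P$ be the conditional law of $\bar Y$. Then
\[
\E\,\KL(P\|Q)=I(\bar Y;\Theta_{>t}\mid X_{t-1})\le\delta_{s,t}.
\]
Apply Lemma~\ref{lem:two} with $\Lambda=3L$ and take expectations. With \eqref{eq:s3}, this gives $h_{t-1}\le-\E f(\bar Y)+12L\delta_{s,t}/\eps$. Now \eqref{eq:s1} and \eqref{eq:s2} yield \eqref{eq:step}.

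\emph{Step 5: summing over slots and flows.}
The record $\Theta$ is the same for every $s$. Lemma~\ref{lem:matching}, applied given $X_{t-1}$, and the chain rule give
\[
\sum_{t}\sum_s\delta_{s,t}\le4\sum_tI(\Gamma_t;\Theta\mid X_{t-1})
=4I(\Gamma_1,\dots,\Gamma_T;\Theta\mid W)\le4H(Z_V\mid V,W)\le8Tb .
\]
Here we used that $V$ is independent of the network. Finally, $h_T=H(W_s\mid Y_s)$ and $h_0\ge H(W_s\mid\Theta^s)-H(Y_{s,0})$. Sum \eqref{eq:step} over the $T$ slots and the $n/2$ odd nodes. The error terms total at most $(3La+2)T/2+96TLb/\eps$, which proves the lemma.
\end{proof}

\subsection{Information Collected by the Observer}
\begin{lemma}\label{lem:observer}
(a) If $A_s=\{s\}$ for all $s$, then $\sum_sI(W_s;\Theta^s)\le2Tb\,e^{(1+2\eps)T/\tau}$.

(b) If the odd nodes are partitioned into $m$ classes and $A_s$ is the class of $s$, then $\sum_sI(W_s;\Theta^s)\le4mTBL$.
\end{lemma}
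\begin{proof}
(a) Fix $G$, and give each itinerary $v$ a product weight $\mu(v)$ as follows. Each coin has its probability as its weight. Each independent draw in slot $t$ has weight $\alpha_t$ if it is a node, and weight $1-(n-1)\alpha_t$ if it is $0$. Write $s\notin v$ if $v$ never draws $s$. The itinerary censored for $s$ equals $v$ with probability exactly $\mu(v)\mathbf 1\{s\notin v\}$. The total weight is
\[
\sum_v\mu(v)=\prod_t(1+\alpha_t)(1+\eps\alpha_t)\le\prod_t\big(1+(1+2\eps)\alpha_t\big).
\]
Let $W_v$ be the hidden packets of the nodes drawn in $v$. The itinerary is independent of the network, and the $W_s$ are independent of each other. Therefore
\[
\sum_sI(W_s;\Theta^s)=\sum_v\mu(v)\sum_{s\notin v}I(W_s;Z_v\mid W_v)
\le\sum_v\mu(v)H(Z_v\mid W_v)\le2Tb\sum_v\mu(v).
\]
Average over $G$, using that the $\alpha_t$ are independent with mean $1/\tau$.

(b) For $s$ in a class $A$, the record $\Theta^s$ is a function of $\Theta$ and the hidden packets $W_{A^c}$ of the nodes outside $A$. So
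$\sum_{s\in A}I(W_s;\Theta^s)\le I(W_A;\Theta\mid W_{A^c})\le H(Z_V\mid V)\le4TBL$.
\end{proof}

\section{Throughput and Delay Performance}\label{sec:perf}
We first turn the preceding analysis into upper bounds, and then give algorithms that match them.

\subsection{Upper Bounds}
\begin{theorem}\label{thm:upper}
Assume (A) and $L\ge4\log_2n$. Let $B,D\ge1$ and $0\le M\le\infty$, and put $x=D/\tau$. Then $\lambda^*=\lambda^*(B,D,M)$ satisfies
\begin{align}
\lambda^*&=O\Big(\frac{\min(B,D)}n\,(1+x)\big(e^x+(1+x)L\big)\Big),\label{eq:u1}\\
\lambda^*&=O\Big(\sqrt{\frac Bn}+\frac{BL}n\Big),\label{eq:u2}\\
\lambda^*&=O\Big(\frac{M+BL}n\Big).\label{eq:u3}
\end{align}
\end{theorem}
\begin{proof}
It suffices to bound the average throughput of the $n/2$ odd sources.

For \eqref{eq:u1} and \eqref{eq:u2}, divide time into blocks of $T_0\le D$ slots. Hide the packets that the odd sources generate in one block. Take as the window this block and the next $D$ slots, so that $T=T_0+D\le2D$. Every timely output of a hidden packet falls in the window. It therefore suffices to bound $2K/(nT_0)$ uniformly over the blocks.

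All memories at the start of the window are determined by $G$, so $H(Y_{s,0})=0$. Also, $Z_{k,t}$ is determined by $G$, $W_k$ and at most $T$ observations. Hence we may take
\[
b=\min(2BL,3LT)\le6L\min(B,D).
\]
Since $K'\le nT_0/2$, inequality \eqref{eq:K} and Lemma~\ref{lem:compare} give
\begin{equation}\label{eq:master}
\frac{2K}{nT_0}\le\frac6{nT_0L}\Big[\sum_sI(W_s;\Theta^s)+101\,TL\Big(a+\frac b\eps\Big)\Big].
\end{equation}

For \eqref{eq:u1}, take $T_0=\min(D,\lceil\tau\rceil)$, $A_s=\{s\}$ and $\eps=1/(x+2)$. Both $T/T_0$ and $T/\tau$ are at most $x+2$. By Lemma~\ref{lem:observer}(a), the sum in \eqref{eq:master} is at most $2Tbe^{x+4}$. This proves \eqref{eq:u1}.

For \eqref{eq:u2} we may assume $B\le n$, since $\lambda^*\le1$. Take $T_0=D$, $\eps=1$ and $a=\lceil\sqrt{nB}\rceil$. Partition the odd nodes into $m\le2\sqrt{n/B}$ classes of size at most $a$. By Lemma~\ref{lem:observer}(b), the bracket in \eqref{eq:master} is $O(TL(\sqrt{nB}+BL))$. This proves \eqref{eq:u2}.

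For \eqref{eq:u3}, let $M$ be finite and divide time into disjoint windows of $T=n$ slots. For each window, hide all packets that the odd sources have generated by its end. Take $b=2BL$, $A_s=\{s\}$ and $\eps=1$. Now $H(Y_{s,0})\le2(B+M)L$ and $T\le\tau$. By \eqref{eq:K} and Lemmas~\ref{lem:compare} and~\ref{lem:observer}(a),
\[
K\le O\big(n(M+BL)\big)+K'/n^2 .
\]
Each packet is output at most once, so the values of $K'$ for the first $u$ windows sum to at most $un^2/2$. Sum over these windows and divide by $un^2/2$, which is the number of odd sources times the number of slots. This gives \eqref{eq:u3}.
\end{proof}

\subsection{The XOR Relay Algorithm}
In two-hop relaying, a stored packet waits about $\tau$ slots for one destination, and with small buffers most contacts are unused. We let one stored word serve $g-1$ destinations. The side information that they need is sent over the unused contacts, directly from the local queues of the sources, so it occupies no relay buffer.

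\begin{theorem}\label{thm:xor}
Assume (A). Let $B\ge2$, $\omega\ge2$, and $g=2^r$ for an integer $r\ge1$. Suppose that
\[
4Bg^2\le n,\qquad M\ge Bg,\qquad D\ge(\ln g+3\omega+10)\,\tau .
\]
Then there is a deterministic protocol that serves a predetermined set of packets of each flow, at rate at least
\[
\frac{Bg}{400\,r(r+\omega)\,\tau},
\]
and decodes each served packet within the deadline with probability at least $1-3e^{-\omega}$. Each contact carries at most one $L$-bit word, and each relay buffer holds at most $B$ such words.
\end{theorem}
\begin{proof}
\emph{One batch.}
A batch consists of $g$ sources of the same parity, ranked $1,\dots,g$. The source of rank $1$ is the \emph{leader} and contributes no packet. Every other member $i$ contributes the packet $w_i$ that it generates in the first slot of the batch. The batch lasts $D_0=\lfloor(\ln g+3\omega+10)\tau\rfloor$ slots. It begins with consecutive stages $r,r-1,\dots,0$, of lengths
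\[
\ell_j=\lceil2^{1-j}(2j+\omega)\tau\rceil\quad(1\le j\le r),\qquad\ell_0=\lceil\omega\tau\rceil .
\]
These lengths total at most $(8+3\omega)\tau+r+1\le D_0$. The batch runs Algorithm~\ref{alg:xor}, in which a register is an $L$-bit part of a relay buffer.

\begin{algorithm}[ht]
\caption{XOR relay for one batch}\label{alg:xor}
\begin{algorithmic}[1]
\STATE Each non-leader $i$ loads $w_i$ into a register. The leader loads $0$.
\FOR{stage $j=r,\dots,1$}
\STATE When a member of rank in $(2^{j-1},2^j]$ meets a member of rank at most $2^{j-1}$, it sends its register content and resets the register to $0$. The receiver XORs the word into its own register.
\STATE At the end of the stage, the members of rank in $(2^{j-1},2^j]$ release their registers.
\ENDFOR
\STATE In stage $0$, the leader sends its register content whenever it meets the destination of a non-leader. At the end of the stage it releases the register.
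\STATE During all $D_0$ slots, each non-leader $i$ sends $w_i$ from its local queue whenever it meets the destination of another non-leader.
\STATE The decoder for a non-leader $k$ XORs together the first word that it receives from each member other than $k$. It outputs the result at the end of the batch.
\end{algorithmic}
\end{algorithm}

The decoder recognizes first receptions from its contact log, so it stores one word per batch. Suppose that in every stage $j\ge1$, each sender meets a receiver. Then the leader holds $\bigoplus_iw_i$ in stage $0$. This fails with probability at most
\[
\sum_{j=1}^r2^{j-1}\exp(-2^{j-1}\ell_j/\tau)\le e^{-\omega}\sum_{j\ge1}2^{j-1}e^{-2j}\le e^{-\omega}.
\]
The destination $k'$ misses the leader in stage $0$ with probability at most $e^{-\omega}$. It misses some non-leader $i\ne k$ during the whole batch with probability at most $ge^{-D_0/\tau}\le e^{-\omega}$. Outside these three events, its output is $w_k$.

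Let $T_\rho$ be the number of slots for which rank $\rho$ holds a register. Exactly $2^j$ ranks hold one in stage $j$, so
\begin{equation}\label{eq:load}
\sum_\rho T_\rho=\sum_{j=0}^r2^j\ell_j\le(2r^2+2r+3r\omega)\tau+2g\le6r(r+\omega)\tau .
\end{equation}

\emph{Rounds.}
By Bertrand's postulate there is a prime $q$ with $n/(4g)\le q\le n/(2g)$. Then $q\ge Bg$. Choose $gq$ sources of one parity and identify them with the array $\{0,\dots,g-1\}\times\mathbb Z_q$, where the first coordinate is the row. For each slope $c\in\mathbb Z_q$, the $q$ lines
\[
\{(z,cz+d):0\le z<g\},\qquad d\in\mathbb Z_q,
\]
partition the array. Two distinct points lie on at most one line.

A \emph{round} chooses a slope and a ranking of the rows, and starts a batch on every line of that slope. Put $\Delta=\lceil12r(r+\omega)\tau/g\rceil$. We run $\lfloor B/2\rfloor$ \emph{lanes}, each of which starts a round every $\Delta$ slots. Since $\Delta\ge n/g\ge B$, the lanes can start their rounds in distinct slots, so different rounds serve different packets.

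\emph{Sharing the contacts.}
Since $D_0\le g\Delta$, at most $Bg/2\le q$ rounds are active in any slot. This bounds the number of words that a decoder stores. It also lets us give each new round a slope that no other active round uses. Every contact used by a batch has the form $\{i,k\}$ or $\{i,k'\}$, for distinct members $i$ and $k$. Such a contact determines two points of the array, and hence the line. So no two batches compete for a contact.

\emph{Sharing the buffers.}
Give each lane two registers at every node, a short one and a long one. Call rank $\rho$ short if $T_\rho\le\Delta$, and long otherwise. A short rank uses the short registers of its row, which are free again when the next round of the lane starts. A long rank reserves the long registers of its row for $\lceil T_\rho/\Delta\rceil\le2T_\rho/\Delta$ rounds of the lane.

When a round starts, the number of reservations in its lane, including those about to be made, is at most $2\sum_\rho T_\rho/\Delta\le g$ by \eqref{eq:load}. So the new long ranks can be assigned to distinct rows whose long registers are free. The remaining rows take the short ranks. This schedule does not depend on the contacts, so every node can compute its role from the slot number.

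\emph{Rate.}
If rank $1$ is long, no row leads two consecutive rounds of a lane. If it is short, all ranks are short, and we alternate the leading row. Hence each source in the array is served at rate at least
\[
\frac{\lfloor B/2\rfloor}{2\Delta}\ge\frac{Bg}{78\,r(r+\omega)\tau}.
\]
Since $gq\ge n/4$, four arrays, two of each parity, cover all sources. Use them cyclically for long periods of equal length, letting all batches finish before each switch. Every flow is then served at no less than one fifth of this rate.
\end{proof}

\subsection{The Optimal Tradeoff}
When the conditions of Theorem~\ref{thm:xor} fail for $g=2$, two-hop relaying is enough. The version below drops the packets that miss their deadline.

\begin{lemma}\label{lem:2hr}
Assume (A) and $L\ge4\log_2n$. If $1\le B\le n$ and $D\ge2$, then $\lambda^*(B,D,0)=\Omega(\min(B,D)/n)$.
\end{lemma}
\begin{proof}
Use frames of $2F$ slots, where $F=\min(\lfloor D/2\rfloor,n)$, and empty the buffers between frames. At each contact a fair public coin selects the sender. In the first half of a frame, the sender transmits its fresh packet with a header that gives its identity and the slot within the frame. The receiver stores it if it has room and holds no packet from that source. In the second half, the sender transmits the stored packet addressed to the receiver, if it has one.

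Put $u=\min(B,F,n/2)\ge\min(B,D)/3$. In each of the first $u$ slots, a node has room and would accept a packet from at least $n/2$ sources. So it stores at least $un/(4\tau)$ packets on average. By symmetry, it stores one from a given source with probability at least $u/(4\tau)$. It then delivers that packet with probability $1-(1-1/(2\tau))^F\ge F/(4\tau)$. Each flow has $n-2$ relays, and they hold distinct packets. The throughput is therefore at least $(n-2)u/(32\tau^2)$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume (A) and $L\ge4\log_2n$. Let $2\le B\le n$, $D\ge2$ and $0\le M\le\infty$, and let $\Phi$ be given by \eqref{eq:Phi}. There are constants $c_1,c_2>0$, depending only on $\kappa$, such that
\[
\frac{c_1}{\ln^2n}\,\Phi\ \le\ \lambda^*(B,D,M)\ \le\ c_2L(\ln^2n)\,\Phi .
\]
In particular, if $L$ is polylogarithmic in $n$, then $\lambda^*$ equals $\Phi$ up to polylogarithmic factors.
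\end{theorem}
\begin{proof}
Put $x=D/\tau$. By \eqref{eq:u2} and \eqref{eq:u3}, $\lambda^*$ is at most $O(L)$ times each of the last two terms of $\Phi$. If $x\le\ln n$, then \eqref{eq:u1} bounds it by $O(L\ln^2n)$ times the first term. If $x>\ln n$, the first term exceeds $1$ and is not the minimum. This proves the upper bound.

For the lower bound, put $g_0=\min\{e^{x-16},\sqrt{n/(4B)},M/B\}$. Suppose first that $g_0\ge2$. Apply Theorem~\ref{thm:xor} with $\omega=2$ and with $g$ the largest power of two not exceeding $g_0$. The throughput is $\Omega(Bg_0/(n\ln^2n))$. Since $M\ge2B$, we have $Bg_0/n\ge e^{-16}\Phi$.

Suppose now that $g_0<2$. If $x<17$, then $\Phi=O(\min(B,D)/n)$. If $x\ge17$, then $D>n\ge B$, and either $n<16B$ or $M<2B$. In both cases $\Phi\le4B/n$. Lemma~\ref{lem:2hr} completes the proof.
\end{proof}

\section{Scaling Examples}\label{sec:examples}
Throughout this section, the assumptions of Theorem~\ref{thm:main} hold and $L$ is polylogarithmic in $n$.

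\emph{Capacity.} If $L\le\sqrt{n/B}$, Theorem~\ref{thm:main} and \eqref{eq:u2} place the capacity between $\Omega(\sqrt{B/n}/\ln^2n)$ and $O(\sqrt{B/n})$. The square-root bound that \cite{HC} obtained for forwarding thus holds for every code in the present model, and coding nearly attains it at constant range. For $B\le n/16$, take $\omega=k\ln n$ in Theorem~\ref{thm:xor}, with $k\ge2$ fixed and $g$ as large as possible. This attains the lower bound, up to a constant depending on $k$, with delay $O(n\ln n)$ and loss probability at most $3n^{-k}$.

\emph{The value of delay.} Let $B=n^{\beta+o(1)}$, $M=\infty$ and $D=\lceil\gamma\tau\ln n\rceil$ with $\gamma>0$ fixed. Then
\[
\lambda^*=n^{\min\{\beta+\gamma,\ (1+\beta)/2\}-1+o(1)} .
\]
Consider $B=8$, the value simulated in \cite{LXJ}. The deadlines $\tau$, $\frac14\tau\ln n$ and $\frac12\tau\ln n$ give optimal throughputs $n^{-1+o(1)}$, $n^{-3/4+o(1)}$ and $n^{-1/2+o(1)}$. No longer deadline improves the exponent.

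\emph{Where memory is needed.} Consider a target throughput $\lambda$ polynomially larger than $B/n$. Up to polylogarithmic factors, it is achievable exactly when
\[
B\ge\lambda^2n,\qquad M\ge\lambda n,\qquad e^{D/\tau}\ge\lambda n/B .
\]
Two-hop relaying needs relay buffers of order $\lambda n$. Coding reduces them to about $\lambda^2n$, but it does not reduce the total memory of a node by a polynomial factor. The remaining storage moves to the destination, which keeps one word for each packet that it is decoding.

\section{Conclusion}\label{sec:concl}
For buffer-limited MANETs with i.i.d.\ mobility, random scheduling at constant range and short packets, we have determined the tradeoff among throughput, deadline, relay buffer and decoder memory over all codes, up to polylogarithmic factors. Two-hop relaying is nearly optimal for deadlines of order $n$. With enough decoder memory, the optimal throughput then grows as $e^{D/\tau}$ until it reaches $\sqrt{B/n}$. The exact logarithmic factors are not determined here. Our bounds also do not settle the tradeoff for packets of polynomial length, or for schedulers that choose contacts according to buffer contents.

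\end{document}
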